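\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title{The limit point of finite-$N$ isotropic consensus-based optimization\\ at the edge of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
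\maketitle

\begin{abstract}
The standard global convergence guarantees for Consensus-Based Optimization (CBO) let the number of agents grow with the required accuracy. We show that a fixed number suffices for the original isotropic dynamics in continuous time, if the noise lies just below the level at which consensus is lost. We consider $N\ge\max\{9,D+4\}$ agents in dimension $D\ge2$, not all starting at the same point. The objective is $C^2$ and bounded below, with bounded Hessian and linearly growing gradient. For drift $\lambda$ and noise $\sigma$, we first prove that consensus is reached almost surely if and only if $\lambda>\gamma\sigma^2$, where $\gamma$ depends only on $N$ and $D$. The exact rate is $\lambda-\gamma\sigma^2$. Next, as the margin $\delta=\lambda/\sigma^2-\gamma$ decreases to zero, the law of the limit point converges to a law that does not depend on the initial state. Finally, suppose that the objective has regular values arbitrarily close to its minimum, which is automatic if it is $C^D$. Then its value at the limit point tends to the global minimum in probability as the weight parameter $\alpha$ tends to infinity, provided that $\delta$ is at most a suitable negative power of $\alpha$.
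\end{abstract}

\section{Introduction}

\subsection{Outline}

Swarm methods search for the global minimum $f^\star$ of a non-convex function $f:\R^D\to\R$ with a population of interacting agents that use only values of $f$. Two basic questions about such a method are whether the population settles and, if it does, where.

In Consensus-Based Optimization (CBO) \cite{PTTM,CCTT}, the agents $Z_t^1,\dots,Z_t^N\in\R^D$ communicate through the consensus point
\begin{equation}
\nu(z)=\sum_{n=1}^N a_n(z)\,z^n,\qquad a_n(z)=\frac{e^{-\alpha f(z^n)}}{\sum_{m=1}^N e^{-\alpha f(z^m)}},
\end{equation}
and move according to
\begin{equation}\label{cbo}
dZ_t^n=-\lambda\big(Z_t^n-\nu(Z_t)\big)\,dt+\sigma\,\big|Z_t^n-\nu(Z_t)\big|\,dW_t^n,\qquad n=1,\dots,N.
\end{equation}
Here $\alpha,\lambda,\sigma>0$, and $W^1,\dots,W^N$ are independent Brownian motions in $\R^D$.

Global convergence of CBO is usually proved in the mean-field limit \cite{CCTT,FKR} and then transferred to finitely many agents. The resulting bounds \cite{FKR,BRV} assume $2\lambda>D\sigma^2$ and contain an error term that is small only if $N$ is large in terms of $\alpha$ and the accuracy. For fixed $N$ and bounded Lipschitz objectives, almost sure consensus is proved in \cite{GHKV} when $\sigma$ is exponentially small in $\alpha$. There, too, the limit point is located by comparison with the mean-field limit. Other works change the model, either by giving all agents the same noise \cite{HJK} or by using a noise that does not vanish at consensus \cite{BDP,FHKM}. We know of no earlier theorem in which \eqref{cbo} itself, with a fixed number of agents, reaches consensus near a global minimizer of a multimodal function from every non-trivial initial state.

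G\"ottlich, Heieck and Neuenkirch \cite{GHN} proposed to keep $N$ and $\alpha$ finite and to treat consensus as a stability problem. They observed that the drift becomes linear, for every $f$, once the state is projected orthogonally to the consensus states. They also singled out the exact almost sure rate as a quantity that should not depend on $f$. They left open the stability of the isotropic system \eqref{cbo} and the description of the limit point.\footnote{We use the projection of \cite{GHN}, but not its stochastic theorems, which concern anisotropic noise. Their derivation moves the projection through a componentwise product, and these two operations do not commute. For $N=2$ and constant $f$, each coordinate of $Z^1-Z^2$ in that model is a geometric Brownian motion with volatility $\sigma/\sqrt2$. Its almost sure rate is therefore $\lambda+\sigma^2/4$ and not $\lambda+\sigma^2/2$.}

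We address both problems and show that they are linked: as the rate of consensus tends to zero, the limit point forgets the initial state. Throughout, we work under the following assumption, which covers the Rastrigin function.

\begin{assumption}[Objective Function]\label{ass}
We have $D\ge2$, the function $f\in C^2(\R^D)$ is bounded below, and there is $L\ge1$ such that
\[
\|\nabla^2f(x)\|\le L,\qquad |\nabla f(x)|\ge |x|/L-L\qquad\text{for all }x\in\R^D.
\]
\end{assumption}

In the following summary, $N\ge N_D:=\max\{9,D+4\}$ is fixed and the initial state $z$ is any configuration in which the agents are not all equal. We proceed in three stages.
\begin{itemize}
\item In Section \ref{sec:lin} we study the system with equal weights. It defines a constant $\gamma=\gamma(N,D)$, and we show that
\[
\frac{D-2}{2}<\gamma<\frac D2 .
\]
\item In Section \ref{sec:full} we prove that $\gamma$ governs the full system for all $f$ and $\alpha$ (Theorem \ref{thm:stab}). If the margin
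\[
\delta:=\lambda/\sigma^2-\gamma
\]
is positive, the agents converge almost surely to a common point $Z_\infty$, and their spread decays with exact rate $\lambda-\gamma\sigma^2$. If $\delta\le0$, consensus has probability zero.
\item In Section \ref{sec:crit} we let $\delta\downarrow0$. The law of $Z_\infty$ converges to a law $\pi_\alpha$ that is independent of $z$ and is determined by the invariant measure of the critical system (Theorem \ref{thm:law}). If $f$ has regular values arbitrarily close to $f^\star$, then for $\alpha\ge2$, $0<\delta\le1$ and every $\varepsilon>0$,
\begin{equation}\label{intro:main}
\PP_z\big(f(Z_\infty)\ge f^\star+\varepsilon\big)\le\Theta(z)\,\alpha^{C}\big(\delta+e^{-c_\varepsilon\alpha}\big).
\end{equation}
Here $\Theta$ is explicit and $C$ depends only on $N$, $D$ and $L$ (Theorem \ref{thm:opt}). Conversely, unless $\delta\in(0,1]$ is polynomially small in $\alpha$, every non-degenerate local minimizer traps some swarms (Theorem \ref{thm:trap}).
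\end{itemize}

The mechanism is as follows. When the swarm is small, the logarithm of its size behaves like a Brownian motion with drift $-\delta$. The swarm therefore collapses and recovers about $1/\delta$ times before it settles. Each recovery finds the global basin with a probability that is at least polynomially small in $\alpha$, while the probability of losing that basin is exponentially small. The swarm does not disperse, because distant agents return as soon as $\lambda/\sigma^2>(D-2)/2$, and this value lies strictly below $\gamma$.

Such bursts are known as on-off intermittency \cite{PST}; see \cite{BRY} for recent work on diffusions with invariant sets. We borrow the angular formula for the Lyapunov exponent from Khasminskii \cite{Kh} and the use of correctors and small powers of the norm from Baxendale and Stroock \cite{BS}. The idea of describing a bifurcation through the $\sigma$-finite invariant measure of the critical system appears in \cite{Ba}, for an isolated equilibrium. Monitoring the total weight $\sum_ne^{-\alpha f(Z^n_t)}$ goes back to \cite{CCTT,HJK}.

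Our results concern the stochastic differential equation \eqref{cbo}. We make no claim about anisotropic noise or about discretizations, and we do not track the dependence of the exponent $C$ on $N$, $D$ and $L$.

\subsection{Notation}

A state is a vector $z=(z^1,\dots,z^N)\in\R^{ND}$ with $N\ge2$. Its mean is $\bar z=\frac1N\sum_nz^n$. The projection of \cite{GHN} is
\[
\xi=Pz,\qquad \xi^n=z^n-\bar z,\qquad\text{and we put }E_t=PZ_t .
\]
The consensus states form the set $\mathcal G^\star=\ker P$, and $\cO=\R^{ND}\setminus\mathcal G^\star$. For $M\ge2$ we use the compact sets
\[
K_M=\{z:\ |z|\le M,\ |\xi|\ge1/M\}\subset\cO .
\]
We write $|\cdot|$ for the Euclidean norm, $\jb{x}=(1+|x|^2)^{1/2}$, and $\nabla_n,\Delta_n$ for derivatives in $z^n$. We fix a smooth non-increasing function $\zeta$ with $\zeta=1$ on $(-\infty,-1]$ and $\zeta=0$ on $[0,\infty)$.

In all lemmas and proofs we normalize
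\[
\sigma=1,\qquad f^\star=0,\qquad\alpha\ge2 .
\]
The first condition is a time change, which replaces $\lambda$ by $\lambda/\sigma^2$. The last one loses nothing in statements about a fixed $\alpha$, since only the product $\alpha f$ enters \eqref{cbo}.

Positive constants $c,C,C_1,\dots$, and those hidden in $O(\cdot)$, may change from line to line. They depend only on $N$, $D$, $L$ and a compact interval $I\subset(\frac{D-2}2,\infty)$ that contains $\lambda$. They do not depend on $\alpha$, on $z$, or on the position of $\lambda$ in $I$. As $\alpha\ge2$, constant factors can be absorbed into $\alpha^C$.

\section{Equally Weighted System}\label{sec:lin}

Near a consensus state all weights are close to $1/N$, so we start with the system in which they equal $1/N$. We first fix our notion of stability.

\begin{definition}[Consensus and Exact Rate]
A path of \eqref{cbo} \emph{reaches consensus} if all agents converge to the same point $Z_\infty\in\R^D$. It does so with \emph{exact rate} $\kappa$ if, in addition, $\lim_{t\to\infty}\frac1t\ln|E_t|=-\kappa$.
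\end{definition}

We will need the following classical result.

\begin{theorem}[Hypoelliptic Diffusions \cite{Ho,SV,IK}]\label{thm:hor}
Let $X_1,\dots,X_k$ be smooth vector fields on a compact connected manifold whose Lie algebra spans every tangent space. Then $\frac12\sum_iX_i^2$ is hypoelliptic. At positive times, the transition probabilities of the associated diffusion have full support and jointly smooth densities.
\end{theorem}

\subsection{System Description}

With equal weights, the generator of \eqref{cbo} is
\[
-\lambda\sum_n\xi^n\cdot\nabla_n+\cA,\qquad\text{where}\quad\cA=\frac12\sum_n|\xi^n|^2\Delta_n .
\]
Let $\Sph$ be the unit sphere in the range of $P$. It is connected since $D\ge2$. We regard functions on $\Sph$ as functions on $\cO$ through $\theta=\xi/|\xi|$. The drift is radial and annihilates them, so the direction $\theta$ is a diffusion with generator $\cA$ for every $\lambda$.

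\begin{lemma}[Poisson Equation]\label{lem:poisson}
The diffusion on $\Sph$ generated by $\cA$ has a unique invariant probability measure $\varpi$. For each $g\in C^\infty(\Sph)$ there is $\psi\in C^\infty(\Sph)$ with $\cA\psi=\varpi(g)-g$.
\end{lemma}

\begin{proof}
The vector fields $X_{njk}=\xi^n_j\,\partial/\partial z^n_k$ descend to $\Sph$. The operator $\frac12\sum X_{njk}^2$ differs from $\cA$ by a multiple of the radial field, so the two agree on $\Sph$. Where $\xi^n\ne0$, the fields $X_{njk}$ span all directions of the $n$-th agent. Where $\xi^n=0$, choose $m$ and $i$ with $\xi^m_i\neq0$. At such a point
\[
[X_{mij},X_{njk}]=-\tfrac1N\,\xi^m_i\,\partial/\partial z^n_k .
\]
Hence Theorem \ref{thm:hor} applies. The transition density at time one is bounded below on some product $B\times B'$ of non-empty open sets. The probability of being in $B$ at time one is positive and continuous in the starting point, hence bounded below. Doeblin's condition therefore holds at time two. So the semigroup $T_t$ converges to a unique invariant law $\varpi$, uniformly and exponentially fast. The function $\psi=\int_0^\infty(T_tg-\varpi(g))\,dt$ is continuous and solves the equation in the sense of distributions. It is smooth by hypoellipticity.
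\end{proof}

\subsection{Exponential Stability}

From $\nabla_n|\xi|^2=2\xi^n$ and $\Delta_n|\xi|^2=2D(1-\frac1N)$ we get $\cA\ln|\xi|=\frac D2(1-\frac1N)-\sum_n|\theta^n|^4$. We define
\begin{equation}\label{gamma}
\gamma=\gamma(N,D):=\frac D2\Big(1-\frac1N\Big)-\int_\Sph\sum_n|\theta^n|^4\,\varpi(d\theta).
\end{equation}
By Lemma \ref{lem:poisson} there is a smooth $\psi$ with $\min\psi=0$ such that
\begin{equation}\label{U}
U:=\ln|\xi|+\psi(\theta)\qquad\text{satisfies}\qquad\cA U=\gamma .
\end{equation}
By homogeneity,
\begin{equation}\label{Uhom}
|\xi|\le e^U\le C|\xi|,\qquad|\xi|\,|\nabla U|+|\xi|^2\,|\nabla^2U|\le C,\qquad\sum_n\xi^n\cdot\nabla_nU=1 .
\end{equation}
Along the equally weighted system, $U$ thus has the constant drift $\gamma-\lambda=-\delta$. It remains to locate $\gamma$.

\begin{lemma}[Bounds for $\gamma$]\label{lem:gamma}
We have $\gamma\le\frac D2-\frac{D+2}{2N}$. If $N\ge N_D$, then $\gamma>\frac{D-2}2$.
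\end{lemma}

\begin{proof}
The upper bound follows from $\sum_n|\theta^n|^4\ge1/N$. For the lower bound, put $R=\sum_n|\xi^n|$. The difference $\ln R-U$ is a continuous function of $\theta$, and we work at a point where it is maximal. There the convex function $R$ is touched from above by a smooth function, so it is differentiable. Its convex summands are then differentiable as well, which means that no $\xi^n$ vanishes. By maximality, $\gamma=\cA U\ge\cA\ln R$ at this point.

Let $u_n=\xi^n/|\xi^n|$, $\bar u=\frac1N\sum_nu_n$ and $t_n=|\xi^n|/R$. Then $\nabla_nR=u_n-\bar u$, and
\[
2\cA R=(D-1)\Big[\Big(1-\frac2N\Big)R+\frac{|\xi|^2}{N^2}\sum_n\frac1{|\xi^n|}\Big]\ge(D-1)\Big[\Big(1-\frac2N\Big)R+\frac{|\xi|^2}R\Big].
\]
With $s_n=-u_n\cdot\bar u\in[-1,1]$ we have $|u_n-\bar u|^2\le2+2s_n$. Therefore
\[
2\gamma\ge(D-1)\Big(1-\frac2N\Big)+\sum_nt_n^2\,(D-3-2s_n).
\]
If $D\ge5$, the last sum is at least $(D-5)/N$, and so $2\gamma-(D-2)\ge1-(D+3)/N>0$. If $D\le4$, we use that $\sum_n\xi^n=0$ implies $t_n\le\frac12$ and $\sum_nt_ns_n=0$. Since $D-3-2s\ge-\frac{5-D}2(1+s)$ on $[-1,1]$, the sum is at least $-\frac{5-D}4$. Hence $2\gamma-(D-2)\ge(D-1)(\frac14-\frac2N)>0$.
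\end{proof}

The upper bound shows that $\gamma>\frac{D-2}2$ forces $N>\frac D2+1$. So the linear growth of $N_D$ in this lemma cannot be avoided.

\section{Full System}\label{sec:full}

We now return to \eqref{cbo}. Apart from the stability theorem, we need estimates that are uniform as $\delta\to0$ and polynomial in $\alpha$. Unless stated otherwise, $N\ge2$ is arbitrary and $\lambda\in I$.

\subsection{System Description}

The coefficients of \eqref{cbo} are locally Lipschitz and grow at most linearly, so there is a unique global strong solution. With $y^n=z^n-\nu(z)$, we write
\[
\cD=\sum_ny^n\cdot\nabla_n,\qquad\cL=-\lambda\cD+\frac12\sum_n|y^n|^2\Delta_n,\qquad\Gamma(u,v)=\sum_n|y^n|^2\,\nabla_nu\cdot\nabla_nv,
\]
and $\Gamma(u)=\Gamma(u,u)$. Then $\cL$ is the generator, and
\[
\cL(uv)=u\cL v+v\cL u+\Gamma(u,v),\qquad\cL g(u)=g'(u)\cL u+\tfrac12g''(u)\Gamma(u).
\]
Note that $\sum_na_ny^n=0$ and $|\xi|\le|y|\le C|\xi|$.

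For $|x|\ge4L^2$, following the normalized gradient flow over a length $|x|/2$ lowers $f$ by at least $|x|^2/(8L)$. So $f$ grows quadratically and has a minimizer $x^\star$, which satisfies $|x^\star|\le L^2$. Assumption \ref{ass} now gives
\begin{equation}\label{fb}
|\nabla f|^2\le2Lf,\qquad c\jb{x}^2\le1+f(x)\le C\jb{x}^2,\qquad|\nabla f|^2\ge c(1+f)-C .
\end{equation}
We abbreviate $f_n=f(z^n)$ and $\nabla f_n=\nabla f(z^n)$. The quality of the swarm is measured by the soft minimum $F$, and its weighted spread by $Q$:
\[
F=-\frac1\alpha\ln\Big(\frac1N\sum_ne^{-\alpha f_n}\Big),\qquad Q=\sum_na_n|y^n|^2 .
\]
We have
\begin{equation}\label{Fb}
\min_nf_n\le F\le\min_nf_n+\frac{\ln N}\alpha,\qquad F\le\max_nf_n,\qquad a_n=\frac1Ne^{-\alpha(f_n-F)} .
\end{equation}
Together with \eqref{fb} and Jensen's inequality, this yields for every $n$
\begin{equation}\label{ab}
a_n^{1/2}(1+f_n)\le C(1+F),\qquad\jb\nu^2\le C(1+F)\le C(1+f_n),\qquad|y^n|^2+|\nabla f_n|^2\le C(1+f_n).
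\end{equation}

The weights are nearly equal when $\alpha\jb z|\xi|$ is small. For $R\ge1$ we therefore set
\[
S_R=U+\ln\alpha+\tfrac12\ln(R^2+|z|^2),\qquad S=S_1,\qquad A=\min\{1,e^S\},
\]
so that $\alpha\jb z|\xi|\le e^S\le C\alpha\jb z|\xi|$.

\begin{lemma}[Size of the Swarm]\label{lem:size}
The following estimates hold on $\cO$.
\begin{enumerate}
\item[(i)] For every $\lambda>0$ we have $\big||y^n|^2-|\xi^n|^2\big|\le CA|\xi|^2$, and
\[
\cD U=1,\qquad|\cL U+\delta|\le CA,\qquad 1/N\le\Gamma(U)\le C .
\]
\item[(ii)] We have $|\cL(S-U)|+|\cD(S-U)|+\Gamma(S-U)^{1/2}\le CA$. For all $R\ge1$,
\[
|\cL S_R+\delta|\le C\min\{1,e^{S_R}\},\qquad\Gamma(S_R)\le C .
\]
There is $c_0>0$ such that $\Gamma(S_R)\ge\frac1{2N}$ wherever $e^{S_R}\le c_0\alpha R^2$.
\item[(iii)] On $\{S\le s\}$, with a constant $C_s$ that also depends on $s$,
\[
|f(\bar z)-F|\le C_s/\alpha,\qquad\jb z^2\le C_s(1+F),\qquad e^{2S}\le C_s\alpha^2(1+F)Q .
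\]
\end{enumerate}
\end{lemma}

\begin{proof}
The oscillation of $f$ on the convex hull of the agents is at most $C\jb z|\xi|\le Ce^S/\alpha$. Hence $|a_n-\frac1N|\le CA$ and $|\nu-\bar z|\le CA|\xi|$, which gives the first claim. The difference $y^n-\xi^n$ does not depend on $n$, and $\sum_n\nabla_nU=0$. So $\cD U=1$ by \eqref{Uhom}. This is the projection identity of \cite{GHN}. The Cauchy--Schwarz inequality gives $1=(\cD U)^2\le N\Gamma(U)$. The rest of (i) follows from \eqref{U} and \eqref{Uhom}.

For (ii), let $r=(R^2+|z|^2)^{1/2}\ge|\xi|$. Then
\[
|\cL\ln r|+|\cD\ln r|+\Gamma(\ln r)^{1/2}\le C\frac{|\xi|}r\le C\min\Big\{1,\frac{e^{S_R}}{\alpha R^2}\Big\}.
\]
We combine this with (i), with $S\le S_R$, and with the triangle inequality for $\Gamma^{1/2}$.

On $\{S\le s\}$, the oscillation bound and \eqref{Fb} show that $f(\bar z)$ and all $f_n$ lie within $C_s/\alpha$ of $F$. Thus $\jb z^2\le C_s(1+F)$ and $a_n\ge1/C_s$. The latter gives $|\xi|^2\le C_sQ$, and (iii) follows.
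\end{proof}

By (i), $U(Z_t)$ has bounded drift and diffusion coefficients. A solution that starts in $\cO$ therefore stays in $\cO$ at all finite times. From now on $Z_0=z\in\cO$. For a stopping time $\tau$ we put
\[
G_z^\tau(\varphi)=\EE_z\int_0^\tau\varphi(Z_t)\,dt,\qquad G_z=G_z^\infty .
\]

\begin{lemma}[Occupation Bounds]\label{lem:occ}
Let $V\in C^2(\cO)$ and $\varphi_1,\varphi_2\ge0$. Suppose that $V\ge0$ and $\cL V\le-\varphi_1+\varphi_2$ along the path up to time $\tau$. Then
\[
G^\tau_z(\varphi_1)\le V(z)+G_z^\tau(\varphi_2),\qquad\PP_z\Big(\sup_{t<\tau}V(Z_t)>\Lambda\Big)\le\frac{V(z)+G^\tau_z(\varphi_2)}\Lambda\quad(\Lambda>0).
\]
If $\tau=\infty$, then $\sup_tV(Z_t)$ and $\int_0^\infty\varphi_1(Z_t)\,dt$ are almost surely finite on the event $\{\int_0^\infty\varphi_2(Z_t)\,dt<\infty\}$.
\end{lemma}

\begin{proof}
It\^o's formula, localization and Fatou's lemma give $\EE_zV(Z_{\tau'})+G_z^{\tau'}(\varphi_1)\le V(z)+G_z^{\tau'}(\varphi_2)$ for bounded stopping times $\tau'\le\tau$. Both inequalities follow. For the last claim, apply them up to the time at which $\int_0^t\varphi_2(Z_s)\,ds$ reaches $k$, and let $k\to\infty$.
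\end{proof}

The next lemma shows that the noise pushes the soft minimum down.

\begin{lemma}[Soft Minimum]\label{lem:soft}
At a given state, number the agents so that $f_1=\min_nf_n$, and put
\[
Q'=\sum_{n\ge2}a_n|y^n|^2,\qquad J=\sum_{n\ge2}a_n|y^n|^2|\nabla f_n|^2 .
\]
Then, for a constant $C_0$,
\[
Q'\le Q\le(N+1)Q',\qquad\cL F\le C_0Q'-\frac\alpha4J,\qquad\Gamma(F)\le J+2Lf_1Q' .
\]
\end{lemma}

\begin{proof}
From $a_1y^1=-\sum_{n\ge2}a_ny^n$ we get $a_1^2|y^1|^2\le Q'$. Since $a_1\ge1/N$ and $\nabla_nF=a_n\nabla f_n$, the first and third claims follow. Using $\sum_na_ny^n=0$ once more,
\[
\cL F=-\lambda\sum_na_ny^n\cdot\big(\nabla f_n-\nabla f(\nu)\big)+\frac12\sum_na_n|y^n|^2\Big(\Delta f(z^n)-\alpha(1-a_n)|\nabla f_n|^2\Big).
\]
The Hessian of $f$ is bounded and $a_n\le\frac12$ for $n\ge2$, which proves the second claim.
\end{proof}

\subsection{Global Exponential Stability}

We now construct a Lyapunov function on $\cO$. Let $p=\min\{1,\min I-\frac{D-2}2\}>0$ and
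\begin{equation}\label{H}
H=|\xi|^p\,\one_{\{S>0\}}+\jb z\,e^{S/4}\,\one_{\{S\le0\}}\ \ge\ \min\{1,|\xi|^2\}.
\end{equation}

\begin{lemma}[Lyapunov Function]\label{lem:lyap}
There are $V\in C^2(\cO)$ and $2\le M_\alpha\le\alpha^C$ such that
\[
1+F+|\xi|^p\le V\le\alpha^C(1+F)^4+C|\xi|^p,\qquad\cL V\le-H+\alpha^C\,\one_{K_{M_\alpha}} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: large values of $F$.} Let $V_1=(1+F)^4$, so that
\[
\cL V_1=4(1+F)^3\Big[\cL F+\frac{3\,\Gamma(F)}{2(1+F)}\Big].
\]
If $F\ge F_0$ for a large constant $F_0$, then $|\nabla f_n|^2\ge c(1+F)$ for all $n$, by \eqref{fb} and \eqref{Fb}. Hence $(1+F)Q'\le CJ$, and Lemma \ref{lem:soft} gives $\Gamma(F)\le CJ$. After enlarging $F_0$, the bracket is at most $(\frac C{1+F}-\frac12)J\le-c(1+F)Q$. If $F\le F_0$, then $a_n|\nabla f_n|^2\le C$ by \eqref{ab}, so $\Gamma(F)\le CQ$. Altogether,
\begin{equation}\label{V1}
\cL V_1\le-c(1+F)^4Q+CQ\,\one_{\{F\le F_0\}} .
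\end{equation}

\emph{Step 2: distant agents.} Define
\[
\eta(x)=\frac1{\alpha\jb x},\qquad\Phi(z,x)=\sum_n\big(\eta(x)^2+|z^n-x|^2\big)^{p/2},\qquad V_2(z)=\Phi(z,\nu(z)),
\]
and write $\eta=\eta(\nu)$. Then $|\xi|^p\le V_2\le C(1+|\xi|^p)$. We split $\cL V_2=T_1+T_2$, where $T_1$ is computed with $\nu$ held fixed:
\[
T_1=\sum_np\,|y^n|^2\big(\eta^2+|y^n|^2\big)^{p/2-1}\Big[\frac D2-\lambda-\frac{2-p}2\,\frac{|y^n|^2}{\eta^2+|y^n|^2}\Big].
\]
As $|y^n|/\eta\to\infty$, the bracket tends to $\frac{D-2+p}2-\lambda\le-\frac p2$. Thus $T_1\le-c|\xi|^p+C\eta^p$. So $T_1\le-\frac c2|\xi|^p$ if $|\xi|\ge C_1\eta$ for a large constant $C_1$.

If $|\xi|<C_1\eta$, then $\jb\nu\le\jb z\le C\jb\nu$, and so $|\xi|/\eta\le e^S\le C$. In this case both $T_1\le C|\xi|^2/\eta^2$ and $|\xi|^p\one_{\{S>0\}}$ are at most $Ce^{2S}$. By Lemma \ref{lem:size}(iii) we obtain in both cases
\begin{equation}\label{T1}
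T_1\le-c_1|\xi|^p\,\one_{\{S>0\}}+C\alpha^2(1+F)Q .
\end{equation}

The first and second derivatives of $\Phi$ are bounded by $C\eta^{-2}$. The chain rule therefore gives
\[
|T_2|\le C\eta^{-2}\Big(|\cD\nu|+\sum_n|y^n|^2\big(|\nabla_n\nu|+|\nabla_n\nu|^2+|\Delta_n\nu|\big)\Big).
\]
The Jacobian of the consensus point with respect to $z^n$ is
\begin{equation}\label{jac}
\nabla_n\nu=a_n\big(\mathrm{Id}-\alpha\,y^n\,\nabla f_n^{\top}\big),\qquad\text{so that}\qquad\cD\nu=-\alpha\sum_na_n\,(y^n\cdot\nabla f_n)\,y^n .
\end{equation}
Put $\rho_n=\alpha(1+f_n)$. By \eqref{ab} we have $|\nabla_n\nu|\le Ca_n\rho_n$ and $\eta^{-2}\le C\rho_n^2$. Differentiating \eqref{jac} with $\nabla_na_n=-\alpha a_n(1-a_n)\nabla f_n$ gives $|\Delta_n\nu|\le Ca_n\rho_n^2$. Hence
\[
|T_2|\le C\sum_na_n\rho_n^4|y^n|^2 .
\]
Let $B\ge2$. The indices with $1+f_n\le B(1+F)$ contribute at most $CB^4\alpha^4(1+F)^4Q$. For any other index we have $a_n\le e^{-\rho_n/2}$ and $|y^n|^2\le C\rho_n$. Its contribution is thus bounded by a constant that does not depend on $B$. Such an index also satisfies $|y^n|^2\ge B/C-1$, because $1+f_n\le C(1+F)+C|y^n|^2$. If $B$ is a large constant, these indices therefore occur only where $|\xi|\ge1$, hence $S>0$, and together they contribute at most $\frac{c_1}2|\xi|^p$. With \eqref{T1} we get
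\begin{equation}\label{V2}
\cL V_2\le-c|\xi|^p\,\one_{\{S>0\}}+C\alpha^4(1+F)^4Q .
\end{equation}

\emph{Step 3: small swarms.} For $0<\beta\le\frac14$, Lemma \ref{lem:size} gives
\[
\cL\big(\jb ze^{\beta S}\big)=\jb ze^{\beta S}\Big[-\beta\delta+\frac{\beta^2}2\Gamma(U)+O(A)\Big].
\]
If $\delta\le\frac1{16N}$, take $\beta=\frac14$ and $\iota=-1$. The bracket is then at least $\frac1{64N}-CA$. Otherwise take $\iota=1$ and a constant $\beta$ with $\beta\,\Gamma(U)\le\frac1{16N}$. The bracket is then at most $-\frac\beta{32N}+CA$. Let
\[
V_3=\iota\,\jb z\,e^{\beta S}\,\zeta(S+s_0)
\]
with a large constant $s_0$. On $\{S\le-s_0-1\}$ we have $\cL V_3\le-c\jb ze^{S/4}$. On $\{-s_0-1\le S\le0\}$ we have $|\cL V_3|+\jb z\le C\jb ze^{2S}$. By Lemma \ref{lem:size}(iii),
\begin{equation}\label{V3}
|V_3|\le C(1+F),\qquad\cL V_3\le-c\jb ze^{S/4}\,\one_{\{S\le0\}}+C\alpha^2(1+F)^2Q .
\end{equation}

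\emph{Step 4: combination.} Let $V=\alpha^{C_3}V_1+C_2(V_2+V_3)$, where first $C_2$ and then $C_3$ are chosen large. Then $V$ satisfies the stated bounds, and \eqref{V1}, \eqref{V2} and \eqref{V3} give
\[
\cL V\le-2H+\alpha^{C_4}Q\,\one_{\{F\le F_0\}} .
\]
On $\{F\le F_0\}$ we have $|\nu|\le C$ and $Q\le C\min\{1,|\xi|^2\}$ by \eqref{ab}. Let $M_\alpha=\alpha^{C_5}$ with $C_5$ large, and consider a state in $\{F\le F_0\}\setminus K_{M_\alpha}$. If $|z|>M_\alpha$, then $|\xi|\ge cM_\alpha\ge1$ and $H\ge(cM_\alpha)^p$. If $|\xi|<1/M_\alpha$, then $|z|\le C$, $S\le0$ and $H\ge|\xi|^{1/4}\ge M_\alpha|\xi|^2$. In both cases $\alpha^{C_4}Q\le H$.
\end{proof}

Lemma \ref{lem:lyap} holds for either sign of $\delta$. The sign decides how long the system stays in compact subsets of $\cO$.

\begin{lemma}[Time Spent Away from Consensus]\label{lem:kill}
If $\delta>0$, then $G_z(\one_{K_M})\le(\alpha M)^C/\delta$ for all $z\in\cO$ and $M\ge2$.
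\end{lemma}

\begin{proof}
Let $R=C_1M$ and $u_1=\ln(c_0\alpha R^2)$. If $C_1$ is large, then $0\le S_R\le u_1-1$ on $K_M$. Define
\[
s(u)=\zeta(u-u_1)\,e^{c_1\delta u}\,(1+e^u)^{-C_2},\qquad\Xi=\int_{S_R}^\infty s(u)\,du .
\]
Then $-s'(u)\ge s(u)\big(\frac{C_2}2\min\{1,e^u\}-c_1\delta\big)$, and $s$ vanishes on $[u_1,\infty)$. With $u=S_R$, Lemma \ref{lem:size}(ii) gives
\[
\cL\Xi=-s(u)\,\cL S_R-\tfrac12s'(u)\,\Gamma(S_R)\ge s(u)\Big[(1-Cc_1)\delta+\Big(\frac{C_2}{8N}-C\Big)\min\{1,e^u\}\Big].
\]
For small $c_1$ and large $C_2$ this is at least $s(u)\min\{1,e^u\}\ge(\alpha M)^{-C}\one_{K_M}$. Moreover, $0\le\Xi\le e^{c_1\delta u_1}/(c_1\delta)\le(\alpha M)^C/\delta$. Now apply Lemma \ref{lem:occ} to $\sup\Xi-\Xi$.
\end{proof}

For $\delta>0$, Lemmas \ref{lem:occ}, \ref{lem:lyap} and \ref{lem:kill} combine to
\begin{equation}\label{GH}
G_z(H)\le V(z)+\frac{\alpha^C}\delta,\qquad\PP_z\Big(\sup_tV(Z_t)>\Lambda\Big)\le\frac{V(z)+\alpha^C/\delta}\Lambda .
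\end{equation}

We can now determine the long-time behavior. By Lemma \ref{lem:size}(i), for every $\lambda>0$,
\begin{equation}\label{ito}
U(Z_t)=U(z)-\delta t+\mathcal M_t+O\Big(\int_0^tA(Z_s)\,ds\Big),
\end{equation}
where $\mathcal M$ is a continuous martingale whose quadratic variation lies between $t/N$ and $Ct$. In particular, $\mathcal M_t/t\to0$ and $\sup_t\mathcal M_t=\infty$ almost surely. Next,
\begin{equation}\label{AH}
\jb z^p\le CV,\qquad A\le C\alpha VH .
\end{equation}
The first inequality follows from $|z|\le C(|\nu|+|\xi|)$ and \eqref{ab}. For the second, note that $A\le H$ on $\{S\le0\}$, while $A\le e^{pS}\le C\alpha\jb z^p|\xi|^p$ on $\{S>0\}$.

Let $\Omega_0$ be the event that $Z$ spends a finite total time in $K_{M_\alpha}$. By Lemma \ref{lem:occ} and \eqref{AH}, almost surely on $\Omega_0$ the path is bounded and $\int_0^\infty A(Z_t)\,dt<\infty$. There are three cases.
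\begin{itemize}
\item If $\delta>0$, then $\PP_z(\Omega_0)=1$ by Lemma \ref{lem:kill}, and \eqref{ito} gives $\frac1t\ln|E_t|\to-\delta$. The coefficients of \eqref{cbo} thus decay exponentially along the path. So every agent converges, and the limits coincide.
\item If $\delta=0$, then \eqref{ito} shows that $U(Z_t)$ is unbounded above on $\Omega_0$, although the path is bounded there. Hence $\PP_z(\Omega_0)=0$. This excludes consensus, and it also gives
\begin{equation}\label{rec}
G_z(\one_{K_{M_\alpha}})=\infty\qquad\text{if }\delta=0 .
\end{equation}
\item If $\delta<0$, let $\lambda>0$ be arbitrary. On the event of consensus we have $A(Z_t)\to0$, and \eqref{ito} gives $\frac1t\ln|E_t|\to-\delta>0$. So this event is null.
\end{itemize}
Undoing the time change and using Lemma \ref{lem:gamma}, we have proved the following.

\begin{theorem}[Sharp Almost Sure Exponential Stability]\label{thm:stab}
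Let Assumption \ref{ass} hold, and let $N\ge2$, $\alpha>0$ and $z\in\cO$. If $\lambda>\sigma^2\max\{\gamma,\frac{D-2}2\}$, then \eqref{cbo} almost surely reaches consensus with exact rate $\lambda-\gamma\sigma^2$. If $N\ge N_D$, this condition reads $\lambda>\gamma\sigma^2$, and it is sharp: for $\lambda\le\gamma\sigma^2$, consensus has probability zero.
\end{theorem}

The same estimates bound the duration of the transient. Let $\sigma=1$, $\delta>0$ and $\Lambda\ge1$. By \eqref{GH} and the exponential martingale inequality, the three quantities $\sup_tV(Z_t)$, $\int_0^\infty H(Z_t)\,dt$ and $\sup_t(\mathcal M_t-\delta t/2)$ are at most $\Lambda$ outside an event of probability at most $C(V(z)+\alpha^C/\delta)/\Lambda$. Outside this event, \eqref{ito} and \eqref{AH} give
\begin{equation}\label{time}
|E_t|\le\exp\big(C\alpha\Lambda^2-\delta t/2\big)\qquad\text{for all }t\ge0 .
\end{equation}

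\section{Nearly Critical System}\label{sec:crit}

We now study the limit point $Z_\infty$ for small $\delta>0$. In this section $N\ge N_D$ and $I=[\gamma,\gamma+1]$, which is admissible by Lemma \ref{lem:gamma}. Constants therefore depend only on $N$, $D$ and $L$. We will use the following result on Markov chains.

\begin{theorem}[Invariant Measures {\cite[Proposition 6.2.8 and Theorems 8.3.4, 8.3.5, 10.4.4]{MT}}]\label{thm:mt}
Let $\cR$ be a Markov kernel on an open subset of a Euclidean space that maps bounded continuous functions to continuous functions. Suppose that $\cR(z,B)>0$ for all $z$ and all Borel sets $B$ of positive Lebesgue measure. Suppose also that $\sum_{k\ge1}\cR^k(z,K)=\infty$ for all $z$ and some compact set $K$. Then there is, up to a constant factor, exactly one non-zero $\sigma$-finite measure $\mu$ with $\mu\cR\le\mu$, and it satisfies $\mu\cR=\mu$.
\end{theorem}

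\subsection{System Description}

The \emph{critical system} is \eqref{cbo} with $\sigma=1$ and $\lambda=\gamma$. We denote its generator by $\cL_*$, so that $\cL=\cL_*-\delta\cD$. Put
\[
\Theta(z)=\jb z^8+\max\{0,-\ln|Pz|\},\qquad w=e^{S/2}\,\one_{\{S\le0\}}\le H .
\]
We have $V\le\alpha^C\Theta$. On $\{S\le0\}$, the ratio $w/H=e^{S/4}/\jb z$ is bounded both by $1/\jb z$ and by $C(\alpha|\xi|)^{1/4}$. Hence \eqref{GH} gives, for $0<\delta\le1$ and $M\ge2$,
\begin{equation}\label{tight}
\delta\,G_z(H)\le\alpha^C\Theta(z),\qquad\delta\,G_z\big(w\,\one_{\cO\setminus K_M}\big)\le\alpha^C\Theta(z)\,M^{-1/4}.
\end{equation}

Our first task is to recover the law of $Z_\infty$ from the measure $\delta G_z$. The function $g=\sum_n|\xi^n|^2|\nabla_nU|^2$ is smooth on $\Sph$, and $g\ge1/N$ by \eqref{Uhom}. Let $v=\varpi(g)$. For $\phi\in C_b^2(\R^D)$ with $C^2$-norm $\|\phi\|$, we define
\begin{equation}\label{B}
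\tilde\phi(z)=\phi(\bar z)\,\zeta(S(z)),\qquad\cB\phi=-\frac2v\,\cL_*\big(S\tilde\phi\big).
\end{equation}
Since $|y|\le Ce^S$ and $\zeta'$ is supported in $[-1,0]$, Lemma \ref{lem:size} shows that
\begin{equation}\label{phit}
|\cL_*\tilde\phi|+|\cD\tilde\phi|+\Gamma(\tilde\phi)^{1/2}\le C\|\phi\|\,e^S\,\one_{\{S\le0\}} .
\end{equation}
As $|\cL_*S|\le Ce^S$, the continuous function $\cB\phi$ satisfies
\begin{equation}\label{Bb}
|\cB\phi|\le C\|\phi\|\,w\,\one_{\{\bar z\in\operatorname{supp}\phi\}} .
\end{equation}

\begin{lemma}[Representation of the Limit Point]\label{lem:rep}
There is a constant $\delta_0>0$ such that for $0<\delta\le\delta_0$, $z\in\cO$ and $\phi\in C_b^2(\R^D)$,
\[
\big|\EE_z\phi(Z_\infty)-\delta\,G_z(\cB\phi)\big|\le\alpha^C\,\Theta(z)\,\|\phi\|\,\delta .
\]
\end{lemma}

\begin{proof}
By linearity we may assume $\phi\ge0$. Lemma \ref{lem:poisson} provides $\psi_2\in C^\infty(\Sph)$ with $\cA\psi_2=\frac12(v-g)$. Let $\iota\in\{1,-1\}$, let $B\ge1$ and $\delta\le\delta_0:=1/(2B)$, and put
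\[
\kappa=\frac2v\big(\delta+\iota B\delta^2\big)\in\Big[\frac\delta v,\frac{3\delta}v\Big],\qquad T=S+\kappa\psi_2,\qquad\chi=1-e^{\kappa T}.
\]
We compute on $\{S\le0\}$. By Lemma \ref{lem:size} and $\cD\psi_2=0$,
\[
\cL S=\cL_*S-\delta+O(\delta e^S),\qquad\cL\psi_2=\tfrac12(v-g)+O(e^S),\qquad\Gamma(T)=g+O(e^S+\delta).
\]
Consequently,
\[
\cL T+\frac\kappa2\,\Gamma(T)=\cL_*S+\iota B\delta^2+O(\delta^2)+O(\delta e^S),
\]
with implied constants that do not depend on $B$. We fix $B$ so large that $\iota B\delta^2+O(\delta^2)=\iota\varrho$ for a function $\varrho\ge0$. Furthermore,
\[
\kappa e^{\kappa T}=\frac{2\delta}v+O\big(\delta^2(1+|S|)\big),\qquad\chi=-\frac{2\delta}vS+O\big(\delta^2(1+S^2)\big).
\]
We insert these expansions and \eqref{phit} into
\[
\cL(\tilde\phi\chi)=-\kappa e^{\kappa T}\Big[\tilde\phi\Big(\cL T+\frac\kappa2\Gamma(T)\Big)+\Gamma(\tilde\phi,T)\Big]+\chi\,\cL\tilde\phi .
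\]
The result is
\[
\cL(\tilde\phi\chi)=\delta\,\cB\phi-\iota\,\kappa e^{\kappa T}\varrho\,\tilde\phi+O\big(\|\phi\|\,\delta^2(1+S^2)e^S\big).
\]
Since $\tilde\phi$ vanishes on $\{S\ge0\}$, we obtain on all of $\cO$
\[
\iota\big(\cL(\tilde\phi\chi)-\delta\,\cB\phi\big)\le C\|\phi\|\,\delta^2w .
\]
The function $\tilde\phi\chi$ is bounded, and $|\tilde\phi\chi|(z)\le C\|\phi\|\delta\,\Theta(z)$. By Theorem \ref{thm:stab} we have $S(Z_t)\to-\infty$, so $(\tilde\phi\chi)(Z_t)\to\phi(Z_\infty)$ almost surely. As $G_z(w)<\infty$, It\^o's formula, \eqref{Bb} and dominated convergence give
\[
\iota\big(\EE_z\phi(Z_\infty)-\delta\,G_z(\cB\phi)\big)\le C\|\phi\|\big(\delta\,\Theta(z)+\delta^2G_z(w)\big).
\]
We conclude by using \eqref{tight} and both values of $\iota$.
\end{proof}

\subsection{Distribution of the Limit Point}

In this subsection $\alpha$ is fixed. For $\delta\in[0,1]$, consider the Markov kernel
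\[
\cR_\delta\varphi(z)=\int_0^\infty e^{-t}\,\EE_z\varphi(Z_t)\,dt
\]
on $\cO$. It satisfies $\sum_{k\ge1}\cR_\delta^k(z,\cdot)=G_z$. The solution of \eqref{cbo} is continuous in probability as a function of $(z,\lambda)$. So $\cR_\delta\varphi(z)$ is jointly continuous in $(z,\delta)$ for bounded continuous $\varphi$. We call a measure $\mu$ on $\cO$ \emph{invariant for the critical system} if $\mu\cR_0=\mu$.

\begin{lemma}[Recurrence of the Critical System]\label{lem:inv}
The kernel $\cR_0$ satisfies the assumptions of Theorem \ref{thm:mt}.
\end{lemma}

\begin{proof}
In view of \eqref{rec}, only the positivity of $\cR_0(z,B)$ remains to be shown. We have $y^n=(1-a_n)(z^n-\nu_{-n})$, where $\nu_{-n}$ is the consensus point of the other agents. Thus $\{y^n=0\}$ is a closed $C^2$ graph of codimension $D\ge2$. The set $\cO'=\{y^n\ne0\text{ for all }n\}$ is therefore open and connected, and it has full Lebesgue measure. On $\cO'$ the generator is locally uniformly elliptic with $C^2$ coefficients. Its Green functions on smooth bounded subdomains are positive \cite[Chapter 4]{Pi}. This proves the claim for $z\in\cO'$.

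By the strong Markov property, it now suffices to show that $\cO'$ is entered from every $z\in\cO$. At a point of $\cO$ with $y^n=0$ there is $m\ne n$ with $y^m\ne0$. By \eqref{jac}, the matrix $\nabla_my^n=-\nabla_m\nu$ has rank at least $D-1\ge1$. So $\sum_j\Gamma(y^n_j)>0$ on $\cO\cap\{y^n=0\}$. On the other hand, the occupation time formula gives
\[
\int_0^\infty\big(\one_{\{y^n_j=0\}}\,\Gamma(y^n_j)\big)(Z_t)\,dt=0\qquad\text{for each }j .
\]
Hence the process spends no time outside $\cO'$.
\end{proof}

Fix $z\in\cO$ and let $m_\delta=\delta G_z$. By \eqref{H} and \eqref{tight}, these measures are uniformly bounded on compact subsets of $\cO$. Every sequence $\delta\to0$ therefore has a subsequence along which $m_\delta$ converges vaguely to a Radon measure $\mu$ on $\cO$. By \eqref{Bb} and the second bound in \eqref{tight}, the function $\cB\phi$ is $\mu$-integrable and $m_\delta(\cB\phi)\to\mu(\cB\phi)$. Lemma \ref{lem:rep} then gives, along the subsequence,
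\begin{equation}\label{conv}
\EE_z\phi(Z_\infty)\to\mu(\cB\phi)\qquad\text{for all }\phi\in C_b^2(\R^D).
\end{equation}
In particular $\mu(\cB1)=1$, so $\mu\ne0$.

To identify $\mu$, note that $m_\delta\cR_\delta\le m_\delta$. Let $\varphi\ge0$ and $0\le\varphi'\le1$ be continuous with compact support in $\cO$. Since $\cR_\delta\varphi\to\cR_0\varphi$ locally uniformly,
\[
\mu(\varphi'\,\cR_0\varphi)=\lim m_\delta(\varphi'\,\cR_\delta\varphi)\le\lim m_\delta(\varphi)=\mu(\varphi).
\]
Letting $\varphi'\uparrow1$ gives $\mu\cR_0\le\mu$. By Lemma \ref{lem:inv}, $\mu$ is the invariant measure of the critical system, and its constant factor is fixed by $\mu(\cB1)=1$. So $\mu$ depends neither on the subsequence nor on $z$, and \eqref{conv} holds as $\delta\downarrow0$.

Finally, no mass escapes to infinity. Lemma \ref{lem:rep} with $\phi(x)=\zeta(M-|x|)$, together with \eqref{Bb} and \eqref{tight}, gives
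\[
\PP_z(|Z_\infty|\ge M+1)\le\alpha^C\Theta(z)\big(\delta+M^{-1/4}\big).
\]
This completes the proof of the next theorem.

\begin{theorem}[Limit Law of the Consensus Point]\label{thm:law}
Let Assumption \ref{ass} hold, and let $N\ge N_D$ and $\alpha>0$. The critical system has a unique $\sigma$-finite invariant measure $\mu_\alpha$ on $\cO$ with $\mu_\alpha(\cB1)=1$, where $\cB$ is given by \eqref{B}. The formula
\[
\int_{\R^D}\phi\,d\pi_\alpha=\int_\cO\cB\phi\,d\mu_\alpha,\qquad\phi\in C_b^2(\R^D),
\]
defines a probability measure $\pi_\alpha$ on $\R^D$. For \textbf{every} initial state $z\in\cO$, the law of $Z_\infty$ converges weakly to $\pi_\alpha$ as $\lambda/\sigma^2\downarrow\gamma$.
\end{theorem}

\subsection{Global Optimization}

We next show that the limit point is nearly optimal when $\alpha$ is large. This requires a lower bound on the ability of the swarm to explore. No such bound is available for a single agent, whose noise vanishes when it sits at the consensus point. But the consensus point cannot be close to two distant agents at once. We therefore build a barrier for a pair.

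\begin{lemma}[Exploration]\label{lem:explore}
Let $0<r\le1$, and let $\tau$ be the first time at which some agent is within distance $r$ of $x^\star$. Then $G_z^\tau(\one_{K_M})\le(M/r)^C$ for all $z\in\cO$ and $M\ge2$.
\end{lemma}

\begin{proof}
Fix $i\ne j$ and write $x=z^i-x^\star$, $x'=z^j-x^\star$ and $d=|x-x'|$. For an even integer $k\ge4D$, define
\[
u=\frac{d\,(|x|^2+|x'|^2)^{1/2}}{|x|^3\,|x'|^3},\qquad\Psi=u^k .
\]
We claim that $\cL\Psi\ge\Psi$ on $\{x\ne0,\ x'\ne0\}$ if $k$ is a large constant. Both sides vanish where $d=0$. Where $d>0$, put
\[
\ell=\ln u,\qquad t=\frac d{|x|},\qquad s=\frac{|x|^2}{|x|^2+|x'|^2},\qquad q=3-s\in(2,3).
\]
A direct computation gives $\nabla_i\ell=(x-x')/d^2-q\,x/|x|^2$, and
\[
d^2|\nabla_i\ell|^2\ge(1-qt)^2,\qquad d^2\Delta_i\ell=(D-2)(1-qt^2)+2s(1-s)t^2 .
\]
Since $q>2$, we have $2(1-qt)^2+1-qt^2\ge\frac32(qt)^2-4qt+3>0$. Therefore
\[
d^2\big((2D-3)|\nabla_i\ell|^2+\Delta_i\ell\big)\ge(1-qt)^2+2s(1-s)t^2\ge c_1
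\]
for an absolute constant $c_1>0$. Indeed, if $|1-qt|<\frac12$, then $\frac16\le t\le\frac34$. Hence $\frac14\le|x'|/|x|\le\frac74$, and $s(1-s)$ is bounded below.

By Young's inequality, the contribution of agent $i$ to $\cL\Psi/\Psi$ is
\[
-\lambda k\,y^i\cdot\nabla_i\ell+\frac{|y^i|^2}2\big(k^2|\nabla_i\ell|^2+k\Delta_i\ell\big)
\ge-\lambda^2+\frac{k|y^i|^2}2\Big(\frac k2|\nabla_i\ell|^2+\Delta_i\ell\Big)\ge-\lambda^2+\frac{c_1k\,|y^i|^2}{2d^2}.
\]
The same bound holds for agent $j$. Wherever the consensus point lies, $|y^i|^2+|y^j|^2\ge d^2/2$. So $\cL\Psi/\Psi\ge c_1k/4-2\lambda^2$, which proves the claim.

Before time $\tau$ we have $u\le3r^{-4}$, and the poles of $\Psi$ play no role. Lemma \ref{lem:occ}, applied to $(3r^{-4})^k-\Psi$, gives $G_z^\tau(\Psi)\le(3r^{-4})^k$. At each point of $K_M$ some pair has $d\ge c/M$, and hence $u\ge cM^{-8}$. Summing over all pairs finishes the proof.
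\end{proof}

Once the swarm has found a good value, it should keep it. A band of regular values of $f$ ensures this. Let $0<h\le b\le1$ and $\omega>0$, and suppose that
\begin{equation}\label{band}
|\nabla f|^2\ge\omega\,(f-f^\star)\qquad\text{on }\{b\le f-f^\star\le b+h\}.
\end{equation}
By \eqref{fb} we have $\omega\le2L$. Until further notice we assume that
\begin{equation}\label{wlog}
0<\delta\le\delta_0,\qquad\omega\alpha h\ge C_*
\end{equation}
for a sufficiently large constant $C_*$. In particular, $\alpha b\ge\alpha h\ge C_*/(2L)$. Let $\beta=\omega\alpha/(16L)\le\alpha/8$. Starting from $\tau_0'=0$, define
\[
\tau_k=\inf\{t\ge\tau'_{k-1}:F(Z_t)\le b\},\qquad\tau_k'=\inf\{t\ge\tau_k:F(Z_t)\ge b+h/2\},\qquad k\ge1 .
\]
Let $\mathcal N$ be the number of $k\ge1$ with $\tau'_k<\infty$. It counts how often a good value is lost.

\begin{lemma}[Number of Losses]\label{lem:loss}
Under \eqref{band} and \eqref{wlog}, we have $\delta\,\EE_z\mathcal N\le\alpha^C\Theta(z)\,e^{-\beta h/2}$.
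\end{lemma}

\begin{proof}
Let $\Phi=e^{\beta(F-b)}$, and consider a state with $F\le b+h/2$. With the numbering of Lemma \ref{lem:soft},
\[
\cL\Phi=\beta\Phi\Big(\cL F+\frac\beta2\Gamma(F)\Big)\le\beta\Phi\sum_{n\ge2}a_n|y^n|^2\Big[C_0+\frac{\omega\alpha}{16}f_1-\frac\alpha8|\nabla f_n|^2\Big].
\]
If $b\le f_n\le b+h$, then \eqref{band} and $f_1\le f_n$ show that the bracket is at most $C_0-\omega\alpha b/16\le0$. For all other $n$, the bracket is at most $C\alpha$ and $\Phi a_n^{1/2}\le N$. Indeed, if $f_n<b$, then $\Phi\le N$ by \eqref{Fb}. If $f_n>b+h$, then $\Phi a_n^{1/2}\le e^{\beta h/2-\alpha h/4}\le1$. Finally, $a_n^{1/2}|y^n|^2\le C\min\{1,|\xi|^2\}\le CH$ by \eqref{ab} and \eqref{H}. Thus
\[
\cL\Phi\le C\alpha^2H\qquad\text{on }\{F\le b+h/2\}.
\]
We apply It\^o's formula on the intervals $[\tau_k,\tau_k']$, up to a localizing stopping time, and sum over $k$. On each completed interval, $\Phi$ increases by at least $e^{\beta h/2}-1$. There is at most one incomplete interval, and on it the increment of $\Phi$ is at least $-1$. Hence
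\[
(e^{\beta h/2}-1)\,\EE_z\mathcal N\le1+C\alpha^2G_z(H).
\]
The claim follows from $e^{\beta h/2}\ge2$ and \eqref{tight}.
\end{proof}

We now combine the last two lemmas. Let $\phi=\zeta\big(4(b-f)/h+3\big)$. This function equals $1$ on $\{f\ge b+h\}$, is supported in $\{f\ge b+\frac34h\}$, and has norm $\|\phi\|\le Ch^{-2}\le C\alpha^2$. If $S\le0$ and $\bar z\in\operatorname{supp}\phi$, then $F>b+h/2$ by Lemma \ref{lem:size}(iii) and \eqref{wlog}. Lemma \ref{lem:rep} and \eqref{Bb} therefore give
\begin{equation}\label{fail}
\PP_z\big(f(Z_\infty)\ge b+h\big)\le\alpha^C\Big(\Theta(z)\,\delta+\delta\,G_z\big(w\,\one_{\{F>b+h/2\}}\big)\Big).
\end{equation}

If an agent is within distance $\alpha^{-1/2}$ of $x^\star$, then $F\le(L/2+\ln N)/\alpha\le b$. So Lemma \ref{lem:explore} gives
\begin{equation}\label{return}
G_{z'}^{\tau_1}(\one_{K_M})\le(\alpha M)^{C_1}\qquad\text{for all }z'\in\cO\text{ and }M\ge2 .
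\end{equation}
Taking $M=M_\alpha$ and using Lemmas \ref{lem:occ} and \ref{lem:lyap}, we get $G_z^{\tau_1}(H)\le\alpha^C\Theta(z)$. Unlike \eqref{GH}, this bound has no factor $1/\delta$.

Every time at which $F>b+h/2$ lies in $[0,\tau_1)$ or in one of the intervals $[\tau_k',\tau_{k+1})$ with $k\ge1$. We use $w\le\min\{1,H\}$, and we apply \eqref{return} at the times $\tau_k'$ by the strong Markov property. For every $M\ge2$ this yields
\begin{align*}
\delta\,G_z\big(w\,\one_{\{F>b+h/2\}}\big)
&\le\delta\,G_z^{\tau_1}(H)+\delta\,G_z\big(w\,\one_{\cO\setminus K_M}\big)+(\alpha M)^{C_1}\,\delta\,\EE_z\mathcal N\\
&\le\alpha^C\Theta(z)\big(\delta+M^{-1/4}+M^{C_1}e^{-\beta h/2}\big),
\end{align*}
where the second line uses \eqref{tight} and Lemma \ref{lem:loss}. With $M=2e^{\beta h/(4C_1)}$, the right-hand side of \eqref{fail} is at most $\Theta(z)\,\alpha^C(\delta+e^{-c\,\omega\alpha h})$. If \eqref{wlog} fails, this expression is at least one after enlarging $C$. So the restriction \eqref{wlog} can be dropped, and we arrive at our main result.

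\begin{theorem}[Global Optimization with a Fixed Number of Agents]\label{thm:opt}
Let Assumption \ref{ass} hold, and let $N\ge N_D$. There are constants $c,C>0$, depending only on $N$, $D$ and $L$, with the following property. If \eqref{band} holds for some $0<h\le b\le1$ and $\omega>0$, then
\begin{equation}\label{main}
\PP_z\big(f(Z_\infty)\ge f^\star+b+h\big)\le\Theta(z)\,\alpha^C\big(\delta+e^{-c\,\omega\alpha h}\big)
\end{equation}
for all $\alpha\ge2$, all $\delta=\lambda/\sigma^2-\gamma\in(0,1]$ and all $z\in\cO$. In particular:
\begin{enumerate}
\item[(i)] Suppose that $f$ has regular values in $(f^\star,f^\star+\varepsilon)$ for every $\varepsilon>0$. By Sard's theorem this holds if $f\in C^D$. Then \eqref{intro:main} holds with some $c_\varepsilon>0$ that also depends on $f$ and $\varepsilon$. Consequently, for every $z\in\cO$,
\[
f(Z_\infty)\to f^\star\quad\text{in probability as }\alpha\to\infty,\quad\text{provided that }0<\delta\le\alpha^{-C-1}.
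\]
Moreover, $\pi_\alpha(f>f^\star+\varepsilon)$ tends to zero exponentially fast in $\alpha$.
\item[(ii)] Suppose that $|\nabla f|^2\ge\omega(f-f^\star)$ near the set of global minimizers. This holds if their Hessians are positive definite. Then there is $C'$, depending only on $N$, $D$, $L$ and $\omega$, such that for all large $\alpha$, all $0<\delta\le\alpha^{-C-1}$ and all $z\in\cO$,
\[
\PP_z\Big(f(Z_\infty)-f^\star\ge C'\,\frac{\ln\alpha}\alpha\Big)\le\frac{2\,\Theta(z)}\alpha .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The bound \eqref{main} was derived above. For (i), note that the critical points of $f$ form a compact set, so its regular values form an open set. Hence there are $0<h\le b\le1$ with $b+h\le\varepsilon$ such that the compact band in \eqref{band} contains no critical point. Then \eqref{band} holds for some $\omega>0$. The claim about $\pi_\alpha$ follows from Theorem \ref{thm:law} by letting $\delta\downarrow0$, since $\{f>f^\star+\varepsilon\}$ is open. For (ii), take $b=h=(C+1)\ln\alpha/(c\,\omega\alpha)$.
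\end{proof}

The parameter $\gamma$ does not depend on $f$ or $\alpha$, and no agent needs to start near a global minimizer. For $\delta=\alpha^{-C-1}$, estimate \eqref{time} shows that with probability tending to one the final exponential contraction begins after a time that is polynomial in $\alpha$. Since $\gamma<D/2$, small margins lie outside the classical regime $2\lambda>D\sigma^2$.

\subsection{Sensitivity to the Stability Margin}

We close by showing that Theorem \ref{thm:opt}(i) needs a polynomially small margin. Let $x_0$ be a local minimizer of $f$ with positive definite Hessian, and translate it to the origin. Let $q$ be the second-order Taylor polynomial of $f-f(0)$ at the origin, and put
\[
\hat f(x)=q(x)+\zeta\big(|x|/\rho_0-2\big)\,\big(f(x)-f(0)-q(x)\big).
\]
Then $\hat f=f-f(0)$ on $\{|x|\le\rho_0\}$. If $\rho_0$ is small, the Hessian of $\hat f$ lies between two positive multiples of the identity. The functions $\hat f_\alpha(x)=\frac\alpha2\hat f(x/\sqrt\alpha)$ therefore satisfy Assumption \ref{ass} with one constant $L$ for all $\alpha$.

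Let $\rho\le\rho_0$. Until an agent leaves the ball $\{|x|\le\rho\}$, the process $\sqrt\alpha\,Z$ solves \eqref{cbo} with objective $\hat f_\alpha$ and weight parameter $2$. Let $V$ be the Lyapunov function of this rescaled system. If $|z^1|\le\alpha^{-1/2}$, its initial soft minimum is bounded by \eqref{Fb}, so that $V(\sqrt\alpha\,z)\le C(1+\alpha^{p/2}|Pz|^p)$. By \eqref{AH}, an agent can leave the ball only if $V$ exceeds $c(\sqrt\alpha\,\rho)^p$. The second bound in \eqref{GH} now gives the following result.

\begin{theorem}[Trapping Away from the Threshold]\label{thm:trap}
Let Assumption \ref{ass} hold, let $N\ge N_D$, and put $p=\min\{1,\gamma-\frac{D-2}2\}$. Let $x_0$ be a local minimizer of $f$ with positive definite Hessian. For every sufficiently small $\rho>0$ there is a constant $C_\rho$, which also depends on $f$ and $x_0$, such that
\[
\PP_z\big(|Z_\infty-x_0|>\rho\big)\le C_\rho\Big(|Pz|^p+\frac1{\delta\,\alpha^{p/2}}\Big)
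\]
for all $\alpha\ge2$, all $\delta\in(0,1]$ and all $z\in\cO$ with $|z^1-x_0|\le\alpha^{-1/2}$.
\end{theorem}

Suppose that $f$ has such a local minimizer with $f(x_0)>f^\star$, and choose $z\in\cO$ with $z^1=x_0$ and $|Pz|$ small. Then margins $\delta(\alpha)\in(0,1]$ can give $f(Z_\infty)\to f^\star$ in probability only if $\delta(\alpha)=O(\alpha^{-p/2})$. So for such objectives, under the hypothesis of Theorem \ref{thm:opt}(i) and among margins in $(0,1]$, one negative power of $\alpha$ is sufficient for global convergence from every initial state, and another is necessary. We have not determined the sharp power.

\end{document}
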